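# Short Proofs for Hamiltonian Property Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of deciding whether an $n$-qubit Hamiltonian is local, given its time evolution, depends on the norm. Bluhm, Caro and Oufkir proved that this task is exponentially hard in the operator norm, that $\mathcal O(\varepsilon^{-4})$ ancilla-free experiments solve it in the normalized Frobenius norm, and that learning remains exponentially hard in the latter norm. We give self-contained proofs of all three theorems, each about a page long. The testing lower bound follows from an explicit family of rank-two Hamiltonians and one inequality for two unit vectors. The tester is analyzed by Parseval's identity and a triangle inequality. The learning lower bound is a dimension count. The proofs use no Weingarten calculus, designs, nets or entropy inequalities. They also remove the logarithmic losses in the lower bounds, allow ancillas in all of them, and make the size condition of the tester independent of $\varepsilon$.

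## 1 Introduction

Physical interactions typically involve few particles at a time, and most efficient methods for learning a Hamiltonian assume this. Bluhm, Caro and Oufkir [BCO26] asked whether the assumption can be checked by observing the dynamics. Their answer consists of three main theorems, which separate worst-case from average-case testing, and testing from learning.

The original proofs involve long computations with Haar integrals and power series. In this work, we show that none of these computations is needed. We prove all three theorems at full strength, using only textbook facts. No lemma from [BCO26] or from later work is assumed.

### 1.1 Problem statement: Testing a Pauli support

Let $\mathbb P_n=\{\mathbb I,X,Y,Z\}^{\otimes n}$. For $S\subseteq\mathbb P_n$, let $\Pi_S$ be the real span of $S$. The $k$-local Hamiltonians arise when $S$ consists of the strings with at most $k$ non-identity factors.

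**Definition 1.1 (Hamiltonian property testing).** Fix $S$, a norm, and $\varepsilon\in(0,1)$. An algorithm may apply $e^{-itH}$ for times $t\ge0$ of its choice, where the unknown $H$ satisfies $\operatorname{Tr}H=0$ and $\|H\|_\infty\le1$. It *tests* $\Pi_S$ if, with probability at least $2/3$,

1. it accepts when $H\in\Pi_S$, and
2. it rejects when $H$ has distance at least $\varepsilon$ from $\Pi_S$.

The promise on $H$ is in force throughout, also for learning. We write $N$ for the number of queries and $T$ for the sum of their durations.

### 1.2 Main results

The next three statements carry the same numbers as their counterparts in [BCO26].

**Theorem 1.2 (Hardness of testing in operator norm – Informal).** *For every $k<n$, adaptive incoherent testers for $k$-locality in operator norm need $\mathbb E[N]=\Omega(2^n)$ and $\mathbb E[T]=\Omega(2^n/\varepsilon)$, even with ancillas. Coherent testers need $N=\Omega(2^{n/2})$ and $T=\Omega(2^{n/2}/\varepsilon)$.*

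The formal versions, Theorems 3.1 and 3.4, imply [BCO26, Theorems 3.1 and 3.6]. Those assume $k=\mathcal O(n/\log n)$. The incoherent bound there also excludes ancillas, assumes an upper bound on $N$, and loses logarithmic factors.

**Theorem 1.3 (Efficient testing in normalized Frobenius norm – Informal).** *Let $n\ge20$ and $k\le n/6$. In normalized Frobenius norm, $k$-locality has an ancilla-free, incoherent, non-adaptive tester with $N=\mathcal O(\varepsilon^{-4})$, $T=\mathcal O(\varepsilon^{-3})$ and classical processing time $\mathcal O(n^{k+2}\varepsilon^{-4})$. It prepares and measures only in stabilizer bases.*

The formal version, Theorem 4.1, covers every $S$ with $|S\cup\{\mathbb I\}|\le2^n/3$. It implies [BCO26, Theorem 4.2], which requires $|S\cup\{\mathbb I\}|\le(2^n+1)\varepsilon^4/144$. Appendix A recovers the tolerant and multi-property versions.

**Theorem 1.4 (Hardness of learning in normalized Frobenius norm – Informal).** *For $\varepsilon$ bounded away from $1$, every coherent algorithm that learns a general Hamiltonian to normalized Frobenius error $\varepsilon$ needs $N=\Omega(4^n)$ and $T=\Omega(4^n/\varepsilon)$.*

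The formal version is Theorem 5.1. In [BCO26, Theorem 5.1], the query bound is $\Omega(4^n/n)$, and the time bound covers only non-adaptive, ancilla-free, incoherent learners.

### 1.3 Related work

**Lower bounds for testing.** The incoherent bound of [BCO26] follows the method of [FFGO23]. For the related task of certifying a fixed unitary, Jeon and Oh [JO26] obtained a bound with ancillas and without logarithms, using a Haar-random rotation and martingale concentration of likelihood ratios.

Our instances are instead of the unstructured search type. Our coherent bound is the usual hybrid argument [BBBV97, FG98], and search is known to lose its speedup when coherence is limited [CCHL23]. Our Lemma 3.3 plays the role of the approximate chain rule for the Hellinger distance [Jay09; FHQR24, Lemma D.2]. We prove the form we need by a direct induction.

By a Fourier-analytic method, Allen et al. [ACC+26] showed that operator-norm certification needs forward evolution time $\Omega(2^n/\varepsilon)$ even coherently. That bound does not concern the number of queries.

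**Upper bounds for testing.** Escudero Gutiérrez [Esc24], see also [ADE24], gave a short analysis of a tester based on Bell sampling. That tester uses $n$ ancillas, so it does not yield Theorem 1.3. We borrow its use of the triangle inequality, and our Lemma 4.3 shows that the same step applies without ancillas.

Viewing syndromes as hash values of Pauli errors is an established idea [BDSW96, FW20]. It is used in [ADE24] for memoryless sparsity testing. With coherent control, the evolution time for locality testing drops to $\mathcal O(\varepsilon^{-2})$ [KL25], which is optimal without time reversal in large dimension [ELZ26, ACC+26].

**Lower bounds for learning.** Dimension counting as a query lower bound appears in [FGGS99, BMQ22]. Haah et al. [HKOT23] combine it with a packing of reflections and a fractional-query reduction to treat unitary tomography. See [CGO+26] for a related argument for channels. Section 5 is a streamlined version of this approach that needs neither the packing nor the reduction.

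### 1.4 Techniques and proof overview

**Testing lower bound.** The original proof shows by Haar concentration and a covering net that a random Hamiltonian is far from local. It then bounds a smoothed Kullback–Leibler divergence by fourth-order Weingarten calculus.

We use Hamiltonians that couple a bit string to its complement. A single matrix entry shows that they are far from local, and their supports are orthogonal. An induction shows that a correct tester must accumulate a constant amount of disturbance from each of them. The disturbance is always measured along the run with $H=0$, so we can simply sum over the family.

**Testing upper bound.** The original proof uses a $2$-design to bound the probability of *not* seeing a violation, and tracks cancellations in power series up to fourth order. We instead compute the probability of a violation exactly. It is a squared seminorm of $e^{-itH}$, so a first-order approximation suffices.

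**Learning lower bound.** The original proof constructs a packing and gives separate entropy arguments for queries and for time. We expand the learner's final state by its degree in the entries of $H$. High degrees have small norm and low degrees span a small space. One estimate then gives both bounds.

### 1.5 Directions for future work

A stabilizer measurement has only $2^n$ outcomes, so our tester stops working once $S$ occupies nearly all syndromes. We do not know which larger sets can be tested ancilla-free and incoherently with a number of queries independent of $n$. Locality with $k=n/2$ is a natural first case.

## 2 Preliminaries

### 2.1 Notation and basic definitions

Let $d=2^n$. We write $\|\cdot\|$ for the Euclidean norm of vectors and $\|\cdot\|_p$ for the Schatten norms. Every matrix has an expansion $A=\sum_{P\in\mathbb P_n}\hat A(P)P$, with real coefficients if $A$ is Hermitian. By Parseval's identity, the normalized Frobenius norm satisfies
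$$
\|A\|_{\mathrm F}^2:=\frac1d\|A\|_2^2=\sum_P|\hat A(P)|^2\le\|A\|_\infty^2 .
$$
In this norm, the squared distance from $H$ to $\Pi_S$ is $\sum_{P\notin S}\hat H(P)^2$. Since $\hat H(\mathbb I)=0$, adding $\mathbb I$ to $S$ does not change this distance. From now on we assume $\mathbb I\in S$.

### 2.2 Random stabilizer bases

Independent commuting Pauli strings $g_1,\dots,g_n$ determine an orthonormal basis $(\phi_x)_{x\in\mathbb F_2^n}$ by $g_j\phi_x=(-1)^{x_j}\phi_x$. The *syndrome* $\sigma(P)\in\mathbb F_2^n$ records which $g_j$ anticommute with $P$. Thus
$$
P\phi_x\ \text{ is a multiple of }\ \phi_{x+\sigma(P)}. \tag{1}
$$
We call a random stabilizer basis *universal* if $\Pr[\sigma(P)=\sigma(Q)]\le1/d$ for all $P\ne Q$. The equatorial stabilizer states (see [BBC+19]) give an elementary example.

**Lemma 2.1.** *Let $\Gamma$ be a uniformly random symmetric $n\times n$ matrix over $\mathbb F_2$. The Pauli strings $g_j\propto X^{e_j}Z^{\Gamma e_j}$ define a universal random basis.*

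*Proof.* The $g_j$ commute because $\Gamma$ is symmetric, and their $X$-parts are independent. The syndrome of $X^aZ^b$ is $\Gamma a+b$. By linearity, it suffices to show that this vanishes with probability at most $1/d$ when $(a,b)\neq0$. If $a=0$, it never vanishes. If $a_j=1$, fix the entries of $\Gamma$ outside row and column $j$. For $i\ne j$, the equation $(\Gamma a)_i=b_i$ determines $\Gamma_{ij}$. The $j$-th equation then determines $\Gamma_{jj}$. So the probability is $2^{-n}$. ∎

A Clifford circuit for this basis can be read off from $\Gamma$. Apply Hadamard gates to all qubits, a controlled-$Z$ for each $\Gamma_{ij}=1$ with $i<j$, and a phase gate for each $\Gamma_{jj}=1$.

### 2.3 Types of strategies

We use the models of [BCO26, Section 2.4]. Our lower bounds allow arbitrary ancillas, on which $e^{-itH}$ acts trivially. By purification and dilation, we may therefore assume pure inputs, unitary controls and projective measurements.

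**Incoherent strategies.** In round $s$, the algorithm prepares a unit vector $\psi_s$, evolves it for time $t_s$, and measures. Only classical information passes between rounds. In an *adaptive* strategy, all choices may depend on earlier outcomes, so the strategy is a decision tree of finite depth. Coin tosses can be viewed as rounds of duration $0$, which do not count as queries.

**Coherent strategies.** The algorithm makes queries of durations $t_1,\dots,t_N$, applies arbitrary unitaries in between, and measures at the end. Non-adaptive incoherent strategies are a special case.

## 3 Lower bounds for Hamiltonian locality testing

### 3.1 Incoherent setting

Let $\mathbb E_0$ denote the expectation over a run with $H=0$.

**Theorem 3.1.** *Let $k<n$ and $1\le p\le\infty$. Every adaptive, ancilla-assisted, incoherent tester for $k$-locality with respect to $\|\cdot\|_p$ satisfies*
$$
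\mathbb E_0[N]\ge\frac{2^n}{200},\qquad \mathbb E_0[T]\ge\frac{2^n}{100\,\varepsilon}.
$$

The tester must accept $H=0$. For each of the $d/2$ strings $x\in\{0,1\}^n$ with $x_1=0$, let $\bar x$ be the bitwise complement and set
$$
H_x=\varepsilon\big(|x\rangle\langle\bar x|+|\bar x\rangle\langle x|\big).
$$
This Hamiltonian is traceless and has operator norm $\varepsilon$. A $k$-local $K$ cannot flip all $n$ bits, so
$$
\|H_x-K\|_p\ge|\langle\bar x|(H_x-K)|x\rangle|=\varepsilon .
$$
Hence the tester must reject every $H_x$.

The matrix $H_x$ has eigenvalues $\pm\varepsilon$ on the plane spanned by $|x\rangle$ and $|\bar x\rangle$, and vanishes on its orthogonal complement. These planes form an orthogonal decomposition of $\mathbb C^d$. So every unit vector $\psi$ of system and ancilla satisfies
$$
\sum_x\|(e^{-itH_x}-\mathbb I)\psi\|^2=\delta(t)^2,\qquad \delta(t):=|e^{i\varepsilon t}-1|\le\min\{2,\varepsilon t\}. \tag{2}
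$$

Two short lemmas take care of adaptivity.

**Lemma 3.2.** *If $\psi,\phi$ are unit vectors and $0\le A\le\mathbb I$, then*
$$
\langle\psi,A\psi\rangle\le\|A\phi\|+2\|\psi-\phi\|^2 .
$$

*Proof.* Put $u=\|\psi-\phi\|^2$. Then $\|2\psi-\phi\|=\sqrt{1+2u}\le1+u$, so
$$
\langle\psi,A\psi\rangle=\langle\psi-\phi,A(\psi-\phi)\rangle+\operatorname{Re}\langle2\psi-\phi,A\phi\rangle\le u+(1+u)\|A\phi\|\le\|A\phi\|+2u. \qquad∎
$$

**Lemma 3.3.** *Suppose that an incoherent strategy accepts the zero Hamiltonian with probability $a$ and accepts $H$ with probability $b$. Then*
$$
a\le\sqrt b+2c,\qquad\text{where}\quad c=\mathbb E_0\sum_s\|(e^{-it_sH}-\mathbb I)\psi_s\|^2 .
$$

*Proof.* We use induction on the depth of the tree. At depth zero, $a=b\in\{0,1\}$ and $c=0$.

Otherwise, let the first round use the state $\psi$, the time $t$ and the projective measurement $\{M_y\}$. Put $\phi=e^{-itH}\psi$ and $p_y=\|M_y\psi\|^2$. Let $a_y,b_y,c_y$ be the three quantities for the subtree that follows outcome $y$. Then
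$$
a=\sum_yp_ya_y,\qquad b=\sum_y\|M_y\phi\|^2\,b_y,\qquad c=\|\psi-\phi\|^2+\sum_yp_yc_y .
$$
The operator $A=\sum_y\sqrt{b_y}\,M_y$ satisfies $0\le A\le\mathbb I$ and $\|A\phi\|=\sqrt b$. The induction hypothesis and Lemma 3.2 give
$$
a\le\langle\psi,A\psi\rangle+2\sum_yp_yc_y\le\sqrt b+2c. \qquad∎
$$

*Proof of Theorem 3.1.* For each $H_x$, Lemma 3.3 gives $c\ge\frac12\big(\frac23-\frac1{\sqrt3}\big)>\frac1{25}$. The expectation $\mathbb E_0$ does not depend on $x$. Summing over $x$ and using (2), we obtain
$$
\frac d{50}\le\mathbb E_0\sum_s\delta(t_s)^2\le\min\big\{4\,\mathbb E_0[N],\ 2\varepsilon\,\mathbb E_0[T]\big\}. \qquad∎
$$

### 3.2 Coherent setting

**Theorem 3.4.** *Let $k<n$ and $1\le p\le\infty$. Every coherent tester for $k$-locality with respect to $\|\cdot\|_p$ satisfies $N\ge2^{n/2}/15$ and $T\ge2^{n/2}/(8\varepsilon)$.*

*Proof.* In the run with $H=0$, let $\psi_s$ be the state just before query $s$, and let $\psi$ be the final state. Let $\phi_x$ be the final state under $H_x$. Lemma 3.2, with $A$ the accepting projector, gives $\|\psi-\phi_x\|^2\ge1/25$.

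Switch the queries from $0$ to $H_x$ one at a time, starting with the last. This shows
$$
\|\psi-\phi_x\|\le\sum_s\|(e^{-it_sH_x}-\mathbb I)\psi_s\|.
$$
Taking the Euclidean norm over $x$, the triangle inequality and (2) give
$$
\sqrt{d/50}\le\sum_s\delta(t_s)\le\min\{2N,\varepsilon T\}. \qquad∎
$$

## 4 Upper bounds for Hamiltonian property testing

The following is the tester of [BCO26], with the same parameters, except that any universal random basis may be used.

> **Algorithm 1.** Set $t=\varepsilon/6$ and $N=\lceil2\ln(3)/(t\varepsilon)^2\rceil$. Repeat $N$ times independently:
>
> 1. Draw a universal random stabilizer basis, for instance by Lemma 2.1, and a uniform $x\in\mathbb F_2^n$.
> 2. Prepare $\phi_x$, apply $e^{-itH}$, and measure in the same basis. Call the outcome $y$.
> 3. Record a *violation* if $x+y\notin\sigma(S)$.
>
> Accept if and only if there is no violation.

**Theorem 4.1.** *Let $\mathbb I\in S\subseteq\mathbb P_n$ with $|S|\le2^n/3$, and let $\varepsilon\in(0,1)$. Algorithm 1 tests $\Pi_S$ with respect to $\|\cdot\|_{\mathrm F}$. It is ancilla-free, incoherent and non-adaptive, and uses only stabilizer states and measurements. It has $N=\mathcal O(\varepsilon^{-4})$, $T=\mathcal O(\varepsilon^{-3})$ and classical processing time $\mathcal O(n^2|S|\varepsilon^{-4})$.*

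For $k$-locality, $|S|=\sum_{j\le k}\binom nj3^j\le e^3n^k$. If $k\le n/6$ and $n\ge20$, then also
$$
|S|\le15^k(1+3/15)^n\le1.89^n\le2^n/3 .
$$
So Theorem 1.3 is a special case.

**Remark 4.2 (The original bases).** In [BCO26], the basis comes from a uniform choice among $d+1$ maximal commuting groups of Pauli strings (modulo phases) that intersect trivially. We have $\sigma(P)=\sigma(Q)$ exactly when $PQ$ lies in the chosen group. For $P\ne Q$, this has probability at most $1/(d+1)$. Thus Theorem 4.1 also applies to the original algorithm.

The proof rests on one identity. Define
$$
w_P=\Pr[\sigma(P)\notin\sigma(S)],\qquad \|A\|_w^2=\sum_Pw_P|\hat A(P)|^2 .
$$
Then $\|\cdot\|_w$ is a seminorm and $\|A\|_w\le\|A\|_{\mathrm F}\le\|A\|_\infty$. Universality and a union bound give
$$
w_P=0\ \text{ for }P\in S,\qquad w_P\ge1-|S|/d\ \text{ for }P\notin S. \tag{3}
$$

**Lemma 4.3.** *A round records a violation with probability $p=\|e^{-itH}\|_w^2$.*

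*Proof.* Fix the basis, and write $U=e^{-itH}$ as a matrix in this basis. Let $U'$ be obtained by zeroing the entries $(y,x)$ with $x+y\in\sigma(S)$. By the Born rule, the probability of a violation is $\|U'\|_{\mathrm F}^2$.

By (1), the matrix of $P$ is supported on the entries with $x+y=\sigma(P)$. So the zeroing deletes the Pauli terms with $\sigma(P)\in\sigma(S)$ and leaves the others intact. Hence
$$
\|U'\|_{\mathrm F}^2=\sum_{P:\ \sigma(P)\notin\sigma(S)}|\hat U(P)|^2 .
$$
Now average over the basis. ∎

*Proof of Theorem 4.1.* The scalar bound $|e^{-i\theta}-1+i\theta|\le\theta^2/2$ gives $\|e^{-itH}-\mathbb I+itH\|_\infty\le t^2/2$. Since $\|\mathbb I\|_w=0$, Lemma 4.3 and the triangle inequality yield
$$
\big|\sqrt p-t\|H\|_w\big|\le\frac{t^2}2=\frac{t\varepsilon}{12}.
$$

**Error probability under the alternate hypothesis.** If $H$ is $\varepsilon$-far from $\Pi_S$, then (3) gives $\|H\|_w\ge\sqrt{2/3}\,\varepsilon$. Hence $p\ge(\sqrt{2/3}-1/12)^2(t\varepsilon)^2\ge(t\varepsilon)^2/2$. The algorithm accepts with probability $(1-p)^N\le e^{-Np}\le1/3$.

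**Error probability under the null hypothesis.** If $H\in\Pi_S$, then $\|H\|_w=0$, so $p\le(t\varepsilon)^2/144$. The algorithm rejects with probability at most $Np\le(2\ln3+1)/144<1/3$.

**Complexity.** The bounds on $N$ and $T=Nt$ follow from the choice of $t$. Sampling the basis of Lemma 2.1 takes time $\mathcal O(n^2)$. Preparation and measurement each take $\mathcal O(n^2)$ Clifford gates. Each round computes $|S|$ syndromes, in time $\mathcal O(n^2)$ each. ∎

## 5 Lower bounds for learning a general Hamiltonian

**Theorem 5.1.** *Let $n\ge2$, $0<\varepsilon\le r<1$ and $\lambda=(1-r^2)/32$. Suppose that a coherent algorithm, for every traceless $H$ with $\|H\|_\infty\le1$, outputs with probability at least $2/3$ a Hamiltonian $K$ with $\|H-K\|_{\mathrm F}\le\varepsilon$. Then*
$$
\min\{N,\ \varepsilon T/r\}\ge\frac{\sqrt\lambda}4\,(\lambda4^n-1).
$$

Fixing $r$ gives Theorem 1.4. Some upper bound on $\varepsilon$ is necessary, since $K=0$ always achieves error at most $1$. It is implicit in [BCO26], where decoding from the packing requires an error below $1/2$.

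We need one estimate for a Haar-random real orthogonal matrix $O$ of size $m=d/2$.

**Lemma 5.2.** *For every real $m\times m$ matrix $B$, we have $\Pr\big[\|O-B\|_2^2\le r^2m\big]\le e^{-4\lambda m^2}$.*

*Proof.* A coordinate of a uniform unit vector in $\mathbb R^\ell$ has vanishing odd moments. Its $2j$-th moment is
$$
\frac{(2j-1)!!}{\ell(\ell+2)\cdots(\ell+2j-2)}\le\frac{(2j-1)!!}{\ell^j}.
$$
So a uniform unit vector $u$ in an $\ell$-dimensional subspace satisfies $\mathbb E\,e^{\langle a,u\rangle}\le e^{\|a\|^2/(2\ell)}$ for every real vector $a$.

Let $A$ be a real matrix with columns $a_j$, and let $J$ be a set of $m/2$ indices. Reveal the columns $o_j$ of $O$ with $j\in J$ one at a time. Each is conditionally a uniform unit vector in a subspace of dimension at least $m/2$. Therefore
$$
\mathbb E\exp\Big(2\sum_{j\in J}\langle a_j,o_j\rangle\Big)\le\exp\Big(\frac4m\sum_{j\in J}\|a_j\|^2\Big).
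$$
Cauchy–Schwarz, applied to $J$ and its complement, gives $\mathbb E\,e^{\operatorname{Tr}[A^{\mathsf T}O]}\le e^{2\|A\|_2^2/m}$.

For $A=mB/4$, the event in the lemma reads $\operatorname{Tr}[A^{\mathsf T}O]\ge2\|A\|_2^2/m+4\lambda m^2$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 5.1.* Put $\eta=\varepsilon/r\le1$ and run the learner on
$$
H_O=\eta R_O,\qquad R_O=\begin{pmatrix}0&O\\O^{\mathsf T}&0\end{pmatrix}.
$$
As $R_O$ is traceless and $R_O^2=\mathbb I$, the promise holds. Let $\psi_O$ be the final state, $\{M_y\}$ the final measurement, and $K_y$ the output on outcome $y$. The success probability is $\|G_O\psi_O\|^2$, where $G_O$ is the sum of the projectors $M_y$ with $\|H_O-K_y\|_{\mathrm F}\le\varepsilon$.

**A fixed output is rarely correct.** Let $B_y$ be the entrywise real part of the upper right block of $K_y/\eta$. Since $2\eta^2\|O-B_y\|_2^2\le\|H_O-K_y\|_2^2$, a correct output satisfies $\|O-B_y\|_2^2\le r^2m$. Lemma 5.2 therefore gives
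$$
\mathbb E\,G_O\le e^{-4\lambda m^2}\,\mathbb I. \tag{4}
$$

**Expansion by degree.** Query $s$ equals $\cos(\eta t_s)\mathbb I-i\sin(\eta t_s)R_O$. Expand $\psi_O=\sum_{j=0}^N\psi_{O,j}$, where $\psi_{O,j}$ collects the terms with $j$ factors $R_O$. Put $\tau=\sum_s|\sin(\eta t_s)|\le\min\{N,\eta T\}$. Since $R_O$ and the controls are unitary,
$$
\|\psi_{O,j}\|\le\sum_{|J|=j}\ \prod_{s\in J}|\sin(\eta t_s)|\le\frac{\tau^j}{j!}.
$$
Moreover, $\psi_{O,j}$ is a vector-valued homogeneous polynomial of degree $j$ in the $m^2$ entries of $O$. Let $W_j$ project onto the span of its coefficients, which does not depend on $O$. Counting monomials and comparing with the power series of $(1-\lambda)^{-m^2}$, we find
$$
\operatorname{Tr}W_j\le\binom{m^2+j-1}{j}\le\lambda^{-j}(1-\lambda)^{-m^2}\le\lambda^{-j}e^{2\lambda m^2}.
$$
As $|\psi_{O,j}\rangle\langle\psi_{O,j}|\le(\tau^j/j!)^2\,W_j$, inequality (4) gives
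$$
\mathbb E\|G_O\psi_{O,j}\|^2\le(\tau^j/j!)^2\,\lambda^{-j}e^{-2\lambda m^2}.
$$
By the triangle inequality in $L^2$,
$$
\sqrt{2/3}\le\big(\mathbb E\|G_O\psi_O\|^2\big)^{1/2}\le e^{-\lambda m^2}\sum_{j\ge0}\frac{(\tau/\sqrt\lambda)^j}{j!}=e^{\tau/\sqrt\lambda-\lambda m^2}.
$$
Taking logarithms gives $\tau\ge\sqrt\lambda\,(\lambda m^2-1/4)$. This is the claim, since $m^2=4^n/4$. ∎

## A Variants of the tester

Lemma 4.3 also gives the three extensions in [BCO26, Appendix B].

**Tolerant testing.** The task is to distinguish distance at most $\varepsilon_1$ from distance at least $\varepsilon_2$, where $0\le\varepsilon_1<\varepsilon_2<1$. Put $\Delta=\varepsilon_2^2-\varepsilon_1^2$ and assume $|S|\le d\Delta/(4\varepsilon_2^2)$. This is weaker than the condition in [BCO26, Theorem B.5]. Run the rounds of Algorithm 1 with $t^2=\Delta/8$.

Since Hermitian matrices have real Pauli coefficients and $w_{\mathbb I}=0$, Lemma 4.3 gives
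$$
p=\|\sin(tH)\|_w^2+\|\mathbb I-\cos(tH)\|_w^2 .
$$
The second term is at most $t^4/4$. The numbers $\|\sin(tH)\|_w$ and $t\|H\|_w$ are at most $t$ and differ by at most $t^3/6$. Hence $\big|p-t^2\|H\|_w^2\big|\le t^4$. By (3), the two hypotheses imply, respectively,
$$
p\le t^2(\varepsilon_1^2+\Delta/8)\qquad\text{and}\qquad p\ge t^2(\varepsilon_1^2+5\Delta/8).
$$

Accept if the fraction of violations is at most $t^2(\varepsilon_1^2+3\Delta/8)$. Binomial tails are monotone in $p$, so it suffices to consider the two endpoints, both of which are at most $t^2\varepsilon_2^2$. There, Chebyshev's inequality bounds the error by $128\varepsilon_2^2/(N\Delta^3)$. Thus $N=\lceil384\varepsilon_2^2/\Delta^3\rceil$ rounds suffice. Since $\Delta\ge\varepsilon_2(\varepsilon_2-\varepsilon_1)$, we obtain
$$
N=\mathcal O\Big(\frac1{\varepsilon_2(\varepsilon_2-\varepsilon_1)^3}\Big),\qquad T=\mathcal O\Big(\frac1{\varepsilon_2^{1/2}(\varepsilon_2-\varepsilon_1)^{5/2}}\Big).
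$$

**Testing many properties.** The experiments do not depend on $S$. Majority votes over $\mathcal O(\log(M/\delta))$ runs therefore test $M$ properties from the same data, with total error probability at most $\delta$.

**Testing large properties.** If $|S|>d/3$, add $\lceil\log_2(3|S|/d)\rceil$ ancilla qubits. Then apply Theorem 4.1 to $H\otimes\mathbb I$ and $\{P\otimes\mathbb I:P\in S\}$. The nonzero Pauli coefficients are unchanged, and so is the distance to the property.
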